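# Nearly tight worst-case bounds for multi-row facility layout with fixed row assignment and its semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semidefinite approach of Hungerländer and Anjos to multi-row facility layout enumerates the row assignments, fills the rows with spacing departments, and solves one relaxation per assignment. We determine its worst-case gap up to a factor $O(\log^3 n)$. Consider at most $n$ departments, at most $m$ rows, a ratio of at most $\rho$ between department lengths, and any admissible amount of spacing. Up to that factor, the gap is $\min\{m,\sqrt n,\sqrt{\rho m}\}$ for a fixed row assignment and $\min\{m,\sqrt n,\rho\}$ for the global bound over all assignments. For a fixed assignment we give a randomized polynomial-time algorithm with the same guarantee, and we show that its exponents are optimal. In particular, it is NP-hard to approximate that problem within $m^{1-\varepsilon}$ or $n^{1/2-\varepsilon}$, or within $m^{1/2-\varepsilon}$ for equal lengths. For a constant number of rows and arbitrary lengths, both gaps are $O(\sqrt{\log n}\log\log n)$.

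**Key Words:** Facility layout, semidefinite programming, integrality gap, approximation algorithms, hardness of approximation.

## 1 Introduction

Facility layout problems ask for an arrangement of departments that keeps the cost of the traffic between them low. In many manufacturing systems the handling equipment confines the departments to parallel rows. With one row this is the Single-Row Facility Layout Problem (SRFLP), whose unit-length case is the weighted Linear Arrangement Problem (LAP). With several rows, and with spaces allowed, it is the Multi-Row Facility Layout Problem (MRFLP).

An instance has $m$ rows and departments $V=[n]$, $n\ge2$, with positive integer lengths $\ell_i$ and rational weights $c_{ij}\ge0$. We write $\ell(S)=\sum_{i\in S}\ell_i$ and $\rho=\ell_{\max}/\ell_{\min}$. A row assignment $r:V\to[m]$ has rows $V_q=r^{-1}(q)$. Two departments in the same row form a *row pair* $e=\{i,j\}$, and we put $a_e=a_{ij}=(\ell_i+\ell_j)/2$. The problem with fixed row assignment (FR-MRFLP) asks for centers $x\in\mathbb R^n$ attaining

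$$\mathrm{OPT}_r=\min\Big\{\sum_{i<j}c_{ij}|x_i-x_j| \;:\; |x_i-x_j|\ge a_{ij}\text{ for all row pairs}\Big\}.$$

The optimal value of the (MRFLP) is $\mathrm{OPT}=\min_r\mathrm{OPT}_r$.

Hungerländer and Anjos [16] proved that some optimal layout lies on the half grid. This lets them represent space by dummy departments and bound $\mathrm{OPT}_r$ from below by the value $\mathrm{SDP}_r$ of a semidefinite program (SDP). Their global bound is $\min_r\mathrm{SDP}_r$. They assess these bounds by experiments with up to five rows. This leaves open how far from the optimum the bounds can be, and whether another efficiently computable bound could do substantially better.

**Toy Example.** Take $m$ rows and $m$ groups of departments. Group $v$ has a department of length $m$ in row $v$ and a department of length 1 in every other row. Large weights keep the members of each group aligned. Any two groups are then at least $(m+1)/2$ apart, so the average distance between groups is at least $(m+1)^2/6$. Yet each row on its own fits into an interval of length $2m-1$. We will see that the relaxation can miss this discrepancy of order $m$, and that deleting some of the short departments turns the example into a graph coloring problem.

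This paper answers the first question up to logarithmic factors, and the second for fixed row assignments. Let

$$\Gamma=\min\{m,\sqrt n,\sqrt{\rho m}\},\qquad \Gamma^*=\min\{m,\sqrt n,\rho\}.$$

- The worst-case value of $\mathrm{OPT}_r/\mathrm{SDP}_r$ lies between $\Omega(\Gamma)$ and $O(\Gamma\log^3n)$. For the global bound the same holds with $\Gamma^*$ (Theorem 10). The worst case ranges over the amount of spacing as well. If $\rho$ is unrestricted, the amount specified in [16] already gives the lower bounds.
- The (FR-MRFLP) has a randomized $O(\Gamma\log^3 n)$-approximation algorithm (Theorem 4), and approximating its value within $\Gamma^{1-\varepsilon}$ is NP-hard (Theorem 8).
- For a constant number of rows, which includes double-row layout, both gaps are $O(\sqrt{\log n}\log\log n)$ (Theorem 6).

The algorithm and the hardness result concern fixed row assignments. For the (MRFLP) itself our results concern the quality of the global bound.

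Section 2 reviews earlier work and states the relaxation. Section 3 proves the performance guarantees, with Lemma 3 as the main new tool. Section 4 proves the matching lower bounds, and Section 5 concludes. Logarithms are to base 2, and all implied constants are absolute.

## 2 Previous Approaches for Row Layout Problems

We first recall the known worst-case results and the ideas that we borrow. We then describe the relaxation.

### 2.1 Single-Row Layout and Related Problems

Amaral [1] modelled the (SRFLP) with betweenness variables, and Amaral and Letchford [2] studied its distance polytope. Worst-case results have mostly concerned the (LAP). Even et al. [9] introduced spreading metrics, from which Rao and Richa [19] obtained an $O(\log n)$-approximation. Charikar et al. [6] and Feige and Lee [12] reached $O(\sqrt{\log n}\log\log n)$ with the help of the theorem of Arora et al. [4]. Janfaza and Qaempanah [17] recently obtained $O(\sqrt{\log n})$. Subsection 3.3 adapts the recursion of [6, 12, 19].

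Rounding a spreading metric through the tree embedding of Fakcharoenphol et al. [10] is an established technique, see e.g. Rotter and Vygen [20]. The random labels in Lemma 3 are related to the random delays of Leighton et al. [18].

Bar-Noy et al. [5] transferred the hardness of coloring to sum objectives. Square-root bounds in the number of resources are known for set packing (Halldórsson et al. [15]) and for scheduling on dedicated processors (Fishkin et al. [14]). The equal-length case of our reduction uses the same idea of representing edges by resources.

### 2.2 Multi-Row Layout with Spacing Departments

Fischer et al. [13] gave integer programming models for fixed row assignments and used them in an enumeration scheme. Dahlbeck et al. [7] derived combinatorial lower bounds, and Dahlbeck et al. [8] compared single-row and multi-row optima. We know of no published worst-case analysis of the following relaxation from [16].

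Fix $r$ and an integer $M\ge\ell(V)$; the choice in [16, Corollary 3] is $M=\ell(V)$. Add spacing departments of length $1/2$ and weight zero until every row has length $M$, and call the enlarged set $\bar V$. For distinct $i,j\in\bar V$ let $y_{ij}=-y_{ji}$ equal $1$ if $i$ precedes $j$, and $-1$ otherwise. A matrix variable $Z$ stands for $\binom1y\binom1y^{\top}$. For a polynomial $P$ of degree at most two in $y$, let $[P]$ be obtained by replacing each monomial with its entry of $Z$. Define

$$p_i=\frac{\ell_i}2+\sum_{k\ne i,\ r(k)=r(i)}\ell_k\frac{1+y_{ki}}2,\qquad \zeta_{ijk}=\Big[\frac{1+y_{ik}y_{kj}}2\Big].$$

Thus $p_i$ is the center of $i$, and $\zeta_{ijk}$ indicates that $k$ lies between $i$ and $j$. Distances are modelled by

$$z_{ij}=\begin{cases}a_{ij}+\displaystyle\sum_{k\ne i,j,\ r(k)=r(i)}\ell_k\zeta_{ijk},& r(i)=r(j),\\[2mm] [\,y_{ij}(p_j-p_i)\,],& r(i)\ne r(j).\end{cases}\tag{1}$$

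The relaxation minimizes $\sum c_{ij}z_{ij}$ subject to

$$Z\succeq0,\qquad \operatorname{diag}(Z)=\mathbf 1,\qquad \zeta_{ijk}+\zeta_{ikj}+\zeta_{jki}=1,\tag{2}$$

$$z_{ij}\ge0,\qquad z_{ik}\le z_{ij}+z_{jk}\qquad(i,j,k\in\bar V),\tag{3}$$

and the triangle inequalities of the cut polytope on the entries of $Z$. This is $(\mathrm{SDP}_{\rm cheap})$ in [16], and $\mathrm{SDP}_r$ denotes its value. The proof of the half-grid theorem preserves the row assignment, so $\mathrm{SDP}_r\le\mathrm{OPT}_r$.

Our upper bounds use only (2) and (3), and they need the last equation of (2) only within rows. Our lower bounds use convex combinations of the rank-one matrices of linear orders of $\bar V$. Hence all results remain true if any inequalities valid for such matrices are added, as in $(\mathrm{SDP}_{\rm strong})$ of [16].

## 3 Performance Guarantees for the (SDP) Relaxation

In this section we turn fractional solutions into layouts. We pass from $z$ to a random hierarchy of clusters, and then from the hierarchy to the line.

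### 3.1 Computing Lower Bounds

Most of the argument needs only a linear program on $V$, without spacing departments. Let $\mathrm{LP}_r$ be the minimum of $\sum c_{ij}z_{ij}$ over all pseudometrics $z$ on $V$ and all $\zeta_{ijk}=\zeta_{jik}\ge0$ that satisfy, within each row,

$$\zeta_{ijk}+\zeta_{ikj}+\zeta_{jki}=1,\qquad z_{ij}\ge a_{ij}+\sum_{k\ne i,j}\ell_k\zeta_{ijk}.\tag{4}$$

This program has $O(n^3)$ variables and constraints. Since (2) implies $\zeta\ge0$, every solution of the (SDP) restricts to a solution of it. Therefore $\mathrm{LP}_r\le\mathrm{SDP}_r$.

Lemma 1 is a weak form of the clique inequalities of [2].

**Lemma 1** *Let $z$ satisfy (4), and let $S$ be a subset of a row with $|S|\ge2$. Then $\max_{i,j\in S}z_{ij}\ge\ell(S)/3$.*

**Proof.** Multiply the inequality in (4) by $\ell_i\ell_j$, drop the terms with $k\notin S$, and sum. With all indices in $S$,

$$\sum_{i<j}\ell_i\ell_jz_{ij}\ \ge\ \frac12\sum_{i<j}\ell_i\ell_j(\ell_i+\ell_j)+\sum_{i<j<k}\ell_i\ell_j\ell_k\ \ge\ \frac{\ell(S)}3\sum_{i<j}\ell_i\ell_j.\qquad\square$$

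Fakcharoenphol et al. [10] proved that, for every $n$-point metric $d$, one can sample in polynomial time an ultrametric $d'\ge d$ with $\mathbb E\,d'_{ij}\le O(\log n)\,d_{ij}$. We apply this to $z$ after identifying points at distance zero. We then multiply by 3 and round positive distances up to powers of two. The result $u$ satisfies

$$u_{ik}\le\max\{u_{ij},u_{jk}\},\qquad u_{ij}\ge3z_{ij},\qquad \mathbb E\,u_{ij}\le O(\log n)\,z_{ij}.\tag{5}$$

For $t\in\mathbb Z$, the classes of the equivalence relation $u_{ij}\le2^t$ are called *$t$-clusters*. They form a tree under inclusion. By Lemma 1, every $t$-cluster $A$ satisfies

$$\ell(A\cap V_q)\le2^t\quad\text{whenever }|A\cap V_q|\ge2.\tag{6}$$

### 3.2 Obtaining Feasible Layouts

Our first construction loses a factor $m$. For $S\subseteq V$ let $L_q(S)=\ell(S\cap V_q)$ if $|S\cap V_q|\ge2$, and $L_q(S)=0$ otherwise. The *width* of a set in a layout is the largest distance between two of its centers.

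**Lemma 2** *Let $V$ be partitioned recursively into ordered parts until no part contains a row pair. Then there is a feasible layout that respects this order and in which every set $S$ of the recursion has width at most $\sum_qL_q(S)$.*

**Proof.** Start with all centers at one point. The recursion orders each row. Let $i$ be followed directly by $j$ in a row, and consider the smallest set containing both. Insert a gap $a_{ij}$ immediately after the child of this set that contains $i$. Doing this for all such pairs separates consecutive departments of each row, so the layout is feasible. A gap inside $S$ comes from a pair contained in $S$, and these gaps sum to at most $L_q(S)$ for row $q$. $\square$

Applied to the cluster tree, Lemma 2 and (6) give

$$|x_i-x_j|\le m\,u_{ij}.\tag{7}$$

To do better, different clusters must share the same stretch of the line. We interleave them at random. Halving at each level keeps the loads of the rows balanced, but it separates long departments from the rest of their rows too slowly. We therefore split into two parts above the scale $\ell_{\max}$ and into four parts below it.

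**Lemma 3** *Given $u$ as above, one can sample in expected polynomial time a layout that is feasible for $r$ and satisfies*

$$\mathbb E|x_v-x_{v'}|\le O\big(\min\{\sqrt n,\sqrt{\rho m}\}\log^2n\big)\,u_{vv'}\qquad\text{for all }v,v'\in V.$$

**Proof.** Put $h(i,j)=\log u_{ij}\in\mathbb Z\cup\{-\infty\}$, $\lambda=\lceil\log\ell_{\max}\rceil$, and

$$\theta(t)=2^t\min\{2^t,2^\lambda\},\qquad b_t=\theta(t)/\theta(t-1)\in\{2,4\}.$$

*Construction.* Let $T\ge1$ be minimal such that $V$ is a single $T$-cluster. For each $t\le T$, every $(t-1)$-cluster draws an independent uniform label from $[b_t]$. The only *block* of level $T$ is $V$. The children of a block of level $t$ are obtained by grouping its $(t-1)$-clusters by label, and they are the blocks of level $t-1$.

Let $g(B)$ be the largest $a_e$ among the row pairs $e\subseteq B$ that are split between two children of $B$, and let $e(B)$ attain it. If there is no such pair, put $g(B)=0$. Each pair is split only once, so the pairs $e(B)$ are distinct.

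A block without row pairs is placed at a single point. For any other block $B$ we lay out the children recursively and concatenate them. We leave distance $g(B)$ between the last center of each child and the first center of the next.

A row pair $e$ has $h(e)\ge1$ by (6). It survives each split at a level $t\le h(e)$ with probability $1/b_t\le1/2$. So the construction ends after $T+O(\log n)$ levels in expectation, which is polynomial in the input size. The layout is feasible by the choice of $g$.

For $t\le h(e)$, the row pair $e$ lies within one block of level $t$ with probability $\theta(t)/\theta(h(e))$. By (6),

$$a_e\le\min\{2^{h(e)},2^\lambda\}=\theta(h(e))/2^{h(e)},\tag{8}$$

and hence

$$a_e\cdot\Pr(e\text{ lies within one block of level }t)\le4^t/2^{h(e)}\qquad(t\le h(e)).\tag{9}$$

If $u_{vv'}=0$, then $x_v=x_{v'}$. Otherwise let $\tau=h(v,v')$, and let $S$ be the block of level $\tau$ that contains $v$ and $v'$. Then $|x_v-x_{v'}|\le3\sum_Bg(B)$, where $B$ ranges over $S$ and its descendants. Put $K=\lceil2\log n\rceil$, so that there are at most $2^K$ row pairs.

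*Extreme scales.* Consider first the blocks with $h(e(B))>\tau+K$. By (9) with $t=\tau$, they contribute at most $2^\tau$ to $\mathbb E\sum_B g(B)$.

If $B$ has level at most $\tau-K$, then $e(B)$ lies within one block of level $\tau-K$. Each row pair contributes at most $2^{\tau-K}$ in expectation in this way. This follows from (9) if $h(e)\ge\tau-K$, and from (8) otherwise. So these blocks also contribute at most $2^\tau$.

*The remaining levels.* Fix $t$ with $\tau-K<t\le\tau$. A pair that is split at level $t$ has $h(e)\ge t$. Let $X_t$ be the sum of $a_e^2$ over the row pairs with $t\le h(e)\le\tau+K$ that lie within one block of level $t$ inside $S$. There are at most $\theta(\tau)/\theta(t)$ such blocks. By the Cauchy–Schwarz and Jensen inequalities, the remaining blocks of level $t$ contribute at most

$$\sqrt{\mathbb E X_t\cdot\theta(\tau)/\theta(t)}.\tag{10}$$

Let $\pi_i=\Pr(i\in S)$. This is $1$ if $h(v,i)\le\tau$, and $\theta(\tau)/\theta(h(v,i))$ otherwise. For a row pair $e=\{i,j\}$, let $i=i(e)$ be a member with $u_{vi}\le u_{vj}$. At every level, the cluster of $j$ either equals that of $i$ or differs from those of both $i$ and $v$. So the event $i\in S$ is independent of the event that $e$ lies within one block of level $t$. Together with (8), this shows that (10) is at most $\sqrt{\theta(\tau)Q}$, where

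$$Q=\sum_{e:\ \tau-K<h(e)\le\tau+K}\pi_{i(e)}\,\frac{a_e}{2^{h(e)}}.$$

We bound $Q$ in two ways. Both use the following consequence of (6): for each $i$ and $s$, the departments $j$ in the row of $i$ with $h(i,j)=s$ have total length at most $2^s$.

First, charge each pair to its shorter member and bound $a_e$ by the length of the longer one. This gives $Q\le2Kn$, so $\theta(\tau)Q\le2Kn\,4^\tau$.

Second, charge each pair to $i(e)$ and use $a_{ij}\le\ell_i\ell_j/\ell_{\min}$. This gives

$$Q\le\frac{2K}{\ell_{\min}}\sum_{i\in V}\ell_i\pi_i.$$

Let $\mu=\max\{\tau,\lambda\}$. For $s\ge\lambda$, every $s$-cluster has total length at most $m2^s$, by (6) and $\ell_{\max}\le2^s$. Moreover $\pi_i\le2^{\mu-s}$ if $h(v,i)=s>\mu$. Treating the ranges $s\le\mu$, $\mu<s\le\mu+K$ and $s>\mu+K$ separately, we obtain

$$\sum_i\ell_i\pi_i\le m2^\mu+Km2^\mu+n2^{\lambda-K}\le(K+2)\,m2^\mu.$$

Since $\theta(\tau)2^\mu=4^\tau2^\lambda\le2\ell_{\max}4^\tau$, it follows that $\theta(\tau)Q\le4K(K+2)\rho m\,4^\tau$.

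Summing over the $K$ values of $t$ yields

$$\mathbb E|x_v-x_{v'}|\le3\cdot2^\tau\Big(2+K\sqrt{\min\{2Kn,\ 4K(K+2)\rho m\}}\Big).\qquad\square$$

**Theorem 4** *A randomized algorithm with polynomial expected running time finds, for every instance of the (FR-MRFLP), a layout of expected cost $O(\min\{m\log n,\ \Gamma\log^3n\})\cdot\mathrm{LP}_r$. In particular, $\mathrm{OPT}_r\le O(\Gamma\log^3n)\cdot\mathrm{SDP}_r$ for every $M\ge\ell(V)$.*

**Proof.** Solve the linear program and sample $u$. Return the cheaper of the layouts given by (7) and Lemma 3. The bound follows from (5). $\square$

If departments may change rows, there is a further bound that depends only on $\rho$ and $\log n$.

**Lemma 5** *For every row assignment $r$ we have $\mathrm{OPT}\le O(\rho\log n)\cdot\mathrm{LP}_r$.*

**Proof.** Let $t_0$ be the largest integer with $2^{t_0}<2\ell_{\min}$. By (6), each $t_0$-cluster has at most $m$ departments. List these clusters in the order of the cluster tree. Pack them, without splitting, into columns of capacity $m$, and open a new column whenever the next cluster does not fit. Place consecutive columns at distance $\ell_{\max}$, and give the members of each column distinct rows. This layout is feasible, and any two consecutive columns hold more than $m$ departments.

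For $t>t_0$, a $t$-cluster has at most $m2^t/\ell_{\min}$ departments. It therefore meets at most $2\cdot2^t/\ell_{\min}+3$ columns, and these are consecutive. Since $2^t\ge2\ell_{\min}$, its width is at most $3\rho2^t$. Thus $|x_i-x_j|\le3\rho u_{ij}$, and (5) completes the proof. $\square$

### 3.3 Layouts with Few Rows

For few rows, semidefiniteness improves the logarithmic factor. A metric has *negative type* if it is a squared Euclidean distance. We use the following result of Arora et al. [3, Theorem 3.1].

> There are constants $c,p>0$ such that, for every metric $d$ of negative type on at most $n$ points and every $\Delta>0$, there is a random subset $U$ with $\Pr\big(j\in U,\ d(i,U)\ge c\Delta/\sqrt{\log n}\big)\ge p$ whenever $d_{ij}\ge\Delta$.

We need negative type only within each row. A set $U$ found in one row then cuts all rows at once, because (3) makes the distance to $U$ a 1-Lipschitz function on all of $V$.

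**Theorem 6** *For all lengths, all row assignments $r$ and all $M\ge\ell(V)$,*

$$\mathrm{OPT}_r\le O\big(m\sqrt{\log n}\,\log(2m\log n)\big)\cdot\mathrm{SDP}_r.$$

*The same factor holds between $\mathrm{OPT}$ and $\min_r\mathrm{SDP}_r$.*

**Proof.** Let $Z$ be optimal, with unit Gram vectors $v_{ik}=-v_{ki}$. Then $\zeta_{ijk}=\|v_{ik}-v_{jk}\|^2/4$. Let each $v_{ii}$ be a unit vector orthogonal to all the Gram vectors. For a row pair, (1) becomes

$$z_{ij}=\frac14\sum_{k:\ r(k)=r(i)}\ell_k\|v_{ik}-v_{jk}\|^2.$$

So $z$ has negative type on each row.

*Finding cuts.* Let $S\subseteq V$ contain a row pair. Let $q$ attain $D=D(S)=\max_qL_q(S)$, and put $X=S\cap V_q$. Put $\kappa=\kappa(S)=c_0D/\sqrt{\log n}$, where $c_0=\min\{1/8,c/12\}$, and let $\delta=\min\{1/4,p/2\}$. We claim that there is $U\subseteq X$ such that $f=z(\cdot,U)$ has the following property: for every $\sigma\in(0,\kappa)$, both $\{i\in S:f(i)<\sigma\}$ and $\{i\in S:f(i)\ge\sigma\}$ have $L_q\le(1-\delta)D$.

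If some $i\in X$ has $\ell_i\ge D/4$, take $U=\{i\}$. All other members of $X$ have $f\ge D/8\ge\kappa$, so the two sides have $L_q=0$ and $L_q\le3D/4$.

Otherwise Lemma 1 shows that every ball of radius $D/12$ in $X$ has total length at most $D/2$. The ordered pairs of $X$ with $z_{ij}\ge D/12$ therefore satisfy $\sum\ell_i\ell_j\ge D^2/2$. By the quoted result, some $U\subseteq X$ has

$$\ell(U)\cdot\ell(\{i\in X:f(i)\ge\kappa\})\ge pD^2/2.$$

Both factors are at least $pD/2$, which proves the claim.

*The recursion.* Let $w(\sigma)$ be the total weight of the pairs in $S$ that are separated by the threshold $\sigma$. Let $I\subseteq(0,\kappa)$ consist of the thresholds that separate no pair with $z_{ij}\le\kappa/n^2$. Since $f$ is 1-Lipschitz, $I$ has measure $|I|\ge\kappa/2$. The average $\bar w$ of $w$ over $I$ satisfies

$$\frac{\kappa\bar w}2\le R(S):=\sum_{\{i,j\}\subseteq S,\ z_{ij}>\kappa/n^2}c_{ij}\min\{z_{ij},\kappa\}.$$

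Put $\Lambda=m\lceil\log n\rceil$. There are two cases.

(A) If $w(\sigma)\le\bar w/\Lambda$ for some $\sigma\in I$, cut $S$ at this threshold.

(B) Otherwise $\bar w/\Lambda<w\le2\bar w$ on at least half of $I$. Hence there are $\omega>0$ and $J\subseteq I$ with $|J|\ge\kappa/(4\lceil\log2\Lambda\rceil)$ and $\omega<w\le2\omega$ on $J$. Cut $S$ at all thresholds in $J$.

Order the nonempty parts by $f$, recurse until no row pairs remain, and apply Lemma 2.

*The cost.* To each boundary between two consecutive children of $S$, assign the width of their union. These numbers sum to at most twice the width of $S$, and so to at most $2mD$. The distance of a pair separated at $S$ is at most the sum of the numbers at the boundaries that it crosses. Hence the pairs separated at $S$ cost at most $2mD\max w(\sigma)$, where the maximum is over the chosen thresholds.

In case (B) this is at most $4mD\omega$, while the separated pairs satisfy $\sum c_{ij}z_{ij}\ge\int_Jw\ge\omega|J|$. Each pair is separated at most once. So all sets of type (B) together cost $O(m\sqrt{\log n}\log2\Lambda)\cdot\mathrm{SDP}_r$.

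In case (A) the cost is $O(m\sqrt{\log n})\,R(S)/\Lambda$. Along a branch of the recursion no $L_q$ increases, and each step multiplies a largest one by at most $1-\delta$. Thus $\kappa(S)$ shrinks by the factor $1-\delta$ at least every $m$ steps. Consequently a fixed pair lies in $O(m\log n)$ sets with $z_{ij}\le\kappa(S)<n^2z_{ij}$. Over the sets that contain it and have $\kappa(S)<z_{ij}$, the values $\kappa(S)$ sum to $O(mz_{ij})$. Therefore $\sum_SR(S)=O(\Lambda)\cdot\mathrm{SDP}_r$, and all sets of type (A) together cost $O(m\sqrt{\log n})\cdot\mathrm{SDP}_r$.

For the last assertion, take an assignment that minimizes $\mathrm{SDP}_r$. $\square$

## 4 Limits of Relaxations and Algorithms

We now show by construction that the polynomial factors of Section 3 are necessary. One family of instances, which generalizes the toy example, gives both the hardness and the gaps.

### 4.1 Layout Instances from Graphs

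Let $H$ be a graph on $[N]$, $N\ge2$, and let $s\in[N]$. Partition $[N]$ into $\lceil N/s\rceil$ intervals $J_1,J_2,\dots$ of at most $s$ integers each. The instance $I(H,s)$ has a row $(v,b)$ for every vertex $v$ and every interval $J_b$. This row contains

- one *long* department, of length $s$, owned by $v$, and
- for every neighbor $w\in J_b$ of $v$, one *short* department, of length 1, owned by $w$.

The departments owned by $v$ form *group* $v$. Its *leader* is the long department in row $(v,1)$. Every other department is joined to its leader with weight $W=4sN^2$. Leader 1 is joined to every other leader with weight 1, and all remaining weights are zero.

The positive weights form a tree. No group has two members in one row, and each row has total length at most $2s$. Moreover

$$m=N\lceil N/s\rceil\le2N^2/s,\qquad n\le2N^2,\qquad\rho\le s.\tag{11}$$

**Lemma 7** *Let $H$ have chromatic number $\chi$ and independence number $\alpha$. Then $I(H,s)$ satisfies:*

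*(a) $\mathrm{OPT}_r\le2sN\chi$;*

*(b) $\mathrm{OPT}_r\ge sN^2/(32\alpha)$ if $\alpha\le N/4$;*

*(c) $\mathrm{OPT}\ge sN^2/32$ if $H=K_N$ and $s=N\ge4$.*

**Proof.** (a) Take a proper coloring $\varphi:[N]\to\{0,\dots,\chi-1\}$, and center all of group $v$ at $2s\varphi(v)+(v\bmod s)$. Two short departments in one row have owners that differ modulo $s$, so their centers are distinct integers. A long and a short department in one row have owners of different colors, so they are at least $s+1$ apart. The layout is feasible and costs at most $2sN\chi$.

(b) If some department is at distance at least $1/4$ from its leader, the cost is at least $sN^2$. Otherwise the leaders of adjacent vertices are more than $(s+1)/2-1/2=s/2$ apart. A closed interval of length $s/2$ then contains at most $\alpha$ leaders. Let $k=\lfloor N/(4\alpha)\rfloor\ge N/(8\alpha)$. At most $2k\alpha\le N/2$ leaders lie within distance $ks/2$ of leader 1. So the cost is at least $Nks/4\ge sN^2/(32\alpha)$.

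(c) There are $N$ rows, and every group has $N$ members. As in (b), we may assume that each department is at distance less than $1/4$ from its leader. The members of a group then overlap pairwise, so they occupy all rows, whatever the assignment. Thus each leader shares its row with a member of every other group. Any two leaders are therefore more than $s/2$ apart, and we conclude as in (b) with $\alpha=1$. $\square$

### 4.2 Hardness of Approximation

We use the theorem of Feige and Kilian [11], as derandomized by Zuckerman [21]. For every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\chi\le N^\eta$ from those with $\alpha\le N^\eta$.

**Theorem 8** *Let $0<\varepsilon<1/2$. It is NP-hard to approximate the optimal value of the (FR-MRFLP)*

*(a) within $m^{1-\varepsilon}$, or within $n^{1/2-\varepsilon}$;*

*(b) within $m^{1/2-\varepsilon}$ when all lengths are equal;*

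*(c) within $(\rho m)^{1/2-\varepsilon}$ when $\rho=\Theta(m^\beta)$, for any fixed rational $\beta\in[0,1]$.*

*This holds even if there are at most two distinct lengths, all data are polynomially bounded, and the positive weights form a tree.*

**Proof.** Take $\eta=\varepsilon/3$. We may assume that $N$ is large and that $H$ has an edge, so that $\rho=s$. By Lemma 7, the optimal value of $I(H,s)$ is at most $2sN^{1+\eta}$ in the first case and at least $sN^{2-\eta}/32$ in the second. The ratio of these values is $N^{1-2\varepsilon/3}/64$.

Choose $s=N$ for (a), $s=1$ for (b), and $s=\lceil N^{2\beta/(1+\beta)}\rceil$ for (c). In the last case $m=\Theta(N^2/s)$, so $\rho=\Theta(m^\beta)$. By (11), each factor in the statement is $O(N^{1-\varepsilon})$, which is smaller than the ratio for large $N$. $\square$

### 4.3 The Worst-Case Gap

It remains to construct cheap solutions of the relaxation. The delicate constraint is (3), which also involves the spacing departments. The idea is to displace one row very far with very small probability, and to correlate the direction of displacement with a single ordering variable. This changes one distance while leaving the others almost unchanged.

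**Lemma 9** *The instance $I(K_N,s)$ has $\mathrm{SDP}_r\le sN$ for all sufficiently large $M$. The same bound holds with $M=\ell(V)$ after one sufficiently long department of weight zero is added to each row.*

**Proof.** Let $0<\varepsilon<1$. Define target distances $d_{ij}=\varepsilon$ within a group and $d_{ij}=s$ between groups. Every triangle inequality for $d$ on three distinct departments has slack at least $\varepsilon$.

We identify each row with $[-M/2,M/2]$. We construct random centers $p_i$ for $\bar V$ that fill the rows, together with a linear order $y$ of $\bar V$ that agrees with the left-to-right order in each row. Let $Z$ be the expectation of $\binom1y\binom1y^\top$. Then all constraints other than (3) hold, and (1) gives

$$z_{ij}=\mathbb E\,[y_{ij}(p_j-p_i)]\qquad\text{for all distinct }i,j\in\bar V.$$

*Step 1: distances within rows.* Consider a row with $\nu$ departments of $V$ and total length $L\le2s$. Arrange them consecutively in uniformly random order. If $i$ comes first, insert after it a gap of expected size $\nu(3s-L-\ell_i)/6\ge0$, rounded at random to a neighboring multiple of $1/2$. This gap separates $i$ and $j$ exactly when one of them comes first. Their expected distance is therefore

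$$\frac{\ell_i+\ell_j}2+\frac{L-\ell_i-\ell_j}3+\frac{6s-2L-\ell_i-\ell_j}6=s=d_{ij}.$$

Put the left end of the arrangement at 0, and reflect it about 0 with probability $1/2$. Do this independently for all rows. The resulting centers $\xi_i$ satisfy $\mathbb E\xi_i=0$ and $|\xi_i|\le A$, for an integer $A$ that depends only on the instance.

*Step 2: distances between rows.* Let $R\ge n^2s$ be an integer. Independently of Step 1, select at most one *active* pair $i<j$ of $V$ in different rows, each pair with probability $d_{ij}/R$. If no pair is active, put $p=\xi$ and order $V$ row by row, with the rows in a fixed order.

If $(i,j)$ is active, draw an independent uniform sign $\sigma$, and obtain $p$ by shifting the row of $j$ by $\sigma R$. Order $V$ as follows:

1. the predecessors of $i$ in its row, then those of $j$;
2. $i,j$ if $\sigma=1$, and $j,i$ if $\sigma=-1$;
3. the successors of $i$ in its row, then those of $j$, then the remaining rows.

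Among the pairs of $V$, only the order of $i$ and $j$ depends on $\sigma$.

Now fix $k<l$ in different rows, and condition $y_{kl}(p_l-p_k)$ on the selection. If no pair is active, then $y_{kl}$ is constant and the mean is 0. If $(k,l)$ is active, the mean is $\mathbb E[\sigma(\sigma R+\xi_l-\xi_k)]=R$. If another pair is active, then $y_{kl}$ is independent of $\sigma$, and the mean is at most $2A$ in absolute value. Hence

$$|z_{kl}-d_{kl}|\le2An^2s/R.$$

Fix $R$ so that this is at most $\varepsilon/3$. Then (3) holds on $V$, and all distances on $V$ are at least $2\varepsilon/3$.

*Step 3: spacing departments.* All departments of $V$ lie in the window $[-T,T]$, where $T=A+R+s$. Let $M\ge4T$. Assign the spacing departments of each row to its free half-unit cells by a uniformly random bijection.

In the linear order, the departments to the left of the window come first and those to its right come last. Both sets are sorted by center, with ties broken arbitrarily. In between we use the order of Step 2, and insert the remaining spacing departments of each row from left to right. Each goes directly after its left neighbor in the row, or at the start of this middle part if that neighbor lies outside the window.

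Let $i\in V$, and let $k$ be a spacing department. If $k$ lies outside the window, then $y_{ik}(p_k-p_i)=|p_k|-\operatorname{sign}(p_k)\,p_i$. The last term has mean zero, since for any positions of $V$ the two sides are equally likely. Department $k$ lies inside the window with probability $O(T/M)$, and there the expression differs from $|p_k|$ by at most $3T$. So

$$z_{ik}=\mathbb E|p_k|+O(T^2/M).$$

For large $M$ we therefore have $|z_{ik}-z_{jk}|\le2\varepsilon/3\le z_{ij}$ for all distinct $i,j\in V$.

As $M\to\infty$, the centers of two spacing departments $k,l$, divided by $M$, converge to independent uniform variables on $[-1/2,1/2]$. Their order agrees with their positions unless both lie in the window. Hence, uniformly over the departments,

$$z_{ik}=M/4+o(M),\qquad z_{kl}=M/3+o(M).$$

These estimates give all remaining inequalities in (3) for large $M$.

The objective value is at most $(N-1)(s+\varepsilon)+2\varepsilon nW$. This is at most $sN$ if $\varepsilon$ was chosen small enough.

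*The choice $M=\ell(V)$.* Add a department of length $P$ to each row. Since $m\ge2$, the remaining row length $M-P$ tends to infinity with $P$. Put the new departments at the left ends of their rows and first in the order, and use the construction above on the rest.

The distribution of each row in that construction is invariant under reflection. So the expected center of every other department is the midpoint of the remaining part. The new departments therefore have $z$-distance 0 from each other and $M/2$ from all other departments. All other distances are at most $M$, so (3) still holds. $\square$

Let $\gamma(n,m,\rho)$ be the supremum of $\mathrm{OPT}_r/\mathrm{SDP}_r$ over all instances with at most $n$ departments, at most $m$ rows and length ratio at most $\rho$, all assignments $r$, and all $M\ge\ell(V)$. Let $\gamma^*(n,m,\rho)$ be the corresponding supremum of $\mathrm{OPT}/\min_r\mathrm{SDP}_r$. We read $0/0$ as 1.

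**Theorem 10** *For all $n\ge2$, $m\ge1$ and $\rho\ge1$,*

$$\Omega(\Gamma)\le\gamma(n,m,\rho)\le O(\Gamma\log^3n),\qquad \Omega(\Gamma^*)\le\gamma^*(n,m,\rho)\le O(\Gamma^*\log^3n).$$

*If the length ratio is unrestricted, both gaps are $\Omega(\min\{m,\sqrt n\})$ already for $M=\ell(V)$.*

**Proof.** The upper bound on $\gamma$ is Theorem 4. For $\gamma^*$, apply Theorem 4 and Lemma 5 to an assignment that minimizes $\mathrm{SDP}_r$.

Both suprema are at least 1, so we may assume that the integer $N$ chosen below is at least 4. For $\gamma$, take $N=\lfloor\Gamma/2\rfloor$ and $s=\min\{\lfloor\rho\rfloor,N\}$. By (11), the instance $I(K_N,s)$ has at most $2N^2\le n$ departments and at most $\max\{4N^2/\rho,2N\}\le m$ rows. By Lemmas 7(b) and 9, its gap is at least $N/32$ for large $M$.

For $\gamma^*$, take $s=N=\lfloor\Gamma^*/2\rfloor$. The instance has $N$ rows and $N^2$ departments. By Lemma 9, one assignment has a bound of at most $sN$, and so the global bound is at most $sN$. By Lemma 7(c), the gap is again at least $N/32$.

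For the last assertion, take $s=N=\lfloor\min\{m,\sqrt n\}/2\rfloor$ and use the second part of Lemma 9. The enlarged instance has $N^2+N\le n$ departments, and adding departments cannot decrease $\mathrm{OPT}_r$ or $\mathrm{OPT}$. $\square$

## 5 Summary and Future Research Directions

We determined the worst-case gaps of the semidefinite approach of [16] up to a factor $O(\log^3n)$. For a fixed row assignment the gap grows polynomially with the number of rows. Unless P = NP, no bound computable in polynomial time improves its exponents. A linear program with $O(n^3)$ constraints and no spacing departments already has the guarantee $O(\Gamma\log^3 n)$. The global bound has a logarithmic gap when the length ratio is bounded, and a gap of $O(\sqrt{\log n}\log\log n)$ when the number of rows is bounded. When neither is bounded, its gap is polynomial even though all assignments are enumerated.

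We have not determined the exact logarithmic factors. For two rows it would be interesting to remove the factor $\log\log n$ and so match the ratio known for the (LAP) [17]. Our lower bounds for a restricted length ratio use a large $M$, and we do not know whether $M=\ell(V)$ gives a smaller gap in that case. Finally, Lemma 9 shows that cuts valid for all linear orders cannot remove the polynomial gap. A stronger global bound would have to tie the ordering variables between rows more closely to the actual positions.
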